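# The Power of Shortlists in Secretary Problems with Arbitrary Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the secretary problem with shortlists, $n$ items arrive in random order, an online algorithm retains at most $\eta$ of them, and a solution of size at most $k$ is then chosen from those retained. Agrawal, Shadravan and Stein introduced this model for submodular objectives and asked how the competitive ratio depends on $\eta$. We determine this dependence for XOS objectives under arbitrary downward-closed constraints. Away from the two ends of the range of $\eta$, the optimal ratio is
$$\Theta\left(1+\min\left\{k,\ \sqrt{\frac{k\log(n/\eta)}{\log\eta}},\ \frac{\log(n/\eta)}{\log\log(n/\eta)}\right\}\right).$$
The first two terms are achieved for all subadditive objectives. Thus, for $n$ large in terms of $k$, the optimal ratio is $\Theta(k)$ with a shortlist of size $n^{o(1)}$, is $\Theta(\sqrt k)$ with size $n^\gamma$ for every fixed $0<\gamma<1$, and is constant with size $n^{1-1/k}$.

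The method also applies without a shortlist. We give an $O(\log n/\log\log n)$-competitive algorithm for the downward-closed secretary problem with binary values. This improves Rubinstein's $O(\log n)$ bound and matches the lower bound of Babaioff, Immorlica and Kleinberg.

## 1 Introduction

The classic secretary problem asks for the best of $n$ randomly ordered items, each of which must be accepted or rejected on arrival. Dynkin's rule finds it with probability at least $1/e$ [Dyn63]. Combinatorial versions allow several selections. In the most general standard version, the selected set must belong to an arbitrary downward-closed family, and its value is given by an XOS or subadditive function [BIK07, Rub16, RS17, RS26].

Agrawal, Shadravan and Stein [ASS19] proposed a relaxation in which the online decisions only build a *shortlist*, and the final choice is made from the shortlist at the end. For monotone submodular objectives under a cardinality constraint $k$, they showed that a shortlist of size $O(k)$ yields nearly a $1-1/e$ fraction of the optimum. Their broader aim was to measure how much of the gap between online and offline selection a shortlist of a given size can close.

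**The question.** In the setting of [ASS19], the fraction $1-1/e-o(1)$ is now known to be attainable with no shortlist [ABHKM26]. For general constraints, the gap between online and offline selection is unbounded, so a shortlist has much more to offer. How large must it be to help, and how much does it help?

We find a square-root law. When $n$ is large, retaining $n^{0.01}$ items improves the ratio from $\Theta(k)$ to $\Theta(\sqrt k)$. Retaining $n^{0.99}$ items improves it by only a further constant factor.

### 1.1 Problem Definition

An unknown set $\mathcal U$ of $n$ items arrives in uniformly random order. The feasible sets form a downward-closed family $\mathcal F$ whose members have size at most $k$. The objective $g$ is nonnegative, with $g(\emptyset)=0$. We consider three classes, each containing the next.

- *Subadditive:* $g(X\cup Y)\le g(X)+g(Y)$.
- *XOS:* $g$ is a maximum of nonnegative additive functions. This class includes all monotone submodular functions.
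- *Binary values:* $g$ is additive with item values in $\{0,1\}$.

Put
$$f(A)=\max\{g(X):X\subseteq A,\ X\in\mathcal F\},\qquad \mathrm{OPT}=f(\mathcal U).$$
The function $f$ is monotone and subadditive. We fix an optimal feasible set $O$.

The algorithm knows $n,k,\eta$ and may query $g$ and $\mathcal F$ on sets of items that have arrived. It decides irrevocably whether each arriving item joins the shortlist $A$, subject to $|A|\le\eta$. It is *$R$-competitive* if $\mathbb E f(A)\ge \mathrm{OPT}/R$ on every instance. Our ratios are therefore reciprocals of those in [ASS19]. An algorithm *without a shortlist* must keep $A\in\mathcal F$. Time and memory are unrestricted, and our algorithms do not run in polynomial time.

Throughout, $Z+a$ means $Z\cup\{a\}$, and
$$L=\ln\eta,\qquad \Lambda=\ln(n/\eta).$$
The constants hidden in the theorems are absolute.

### 1.2 Our Results

**Theorem 1.** *Let $k\ge2$, $\eta\ge(k\ln n)^{30}$ and $\Lambda\ge\max\{3,\ln^2k\}$. The optimal competitive ratio for XOS objectives is*
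$$\Theta\left(1+\min\left\{k,\ \sqrt{k\Lambda/L},\ \Lambda/\ln\Lambda\right\}\right).\tag{1}$$
*The same holds for subadditive objectives when $k\le\Lambda L/\ln^2\Lambda$.*

In particular, fix $k$ and $0<\gamma<1$, and let $\eta=n^\gamma$. For all large $n$, the optimal ratio for subadditive objectives is
$$\Theta\left(1+\min\left\{k,\sqrt{k(1-\gamma)/\gamma}\right\}\right).$$

The upper bound comes from the following result, which covers a wider range.

**Theorem 2.** *Let $k\ge2$, $(k\ln n)^{30}\le\eta\le n$ and $\ell=\ln(kn\ln n/\eta)$. There is an algorithm with a shortlist of size $\eta$ whose competitive ratio is*

1. *$O(\min\{k,\,1+\sqrt{k\ell/L}\})$ for subadditive objectives;*
2. *$O(\ell/\ln(2+\ell/\ln k))$ for XOS objectives.*

A variant of this algorithm settles the original problem for binary values.

**Theorem 3.** *For binary values and every downward-closed family, there is an $O(\log n/\log\log n)$-competitive algorithm without a shortlist. It needs to know only $n$.*

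The matching lower bound needs only binary values.

**Theorem 4.** *If $\eta\ge\max\{k,\ln n\}$ and $\Lambda\ge3$, every algorithm with a shortlist of size $\eta$ has competitive ratio $\Omega(\min\{k,\sqrt{k\Lambda/L},\Lambda/\ln\Lambda\})$. This holds for binary values, and also for XOS objectives under a cardinality constraint.*

For binary values, Theorems 2–4 also give (1) for every $k\le\eta$ whenever $\ln^{90}n\le\eta\le n^{0.99}$. Use Theorem 2 when $k\le\ln^2n$ and Theorem 3 otherwise. We do not determine the ratio for XOS or subadditive objectives outside the ranges of Theorem 1.

### 1.3 Comparison to related work

Earlier results on shortlists concern submodular objectives under cardinality, matroid and matchoid constraints [ASS19, Sha20]. We know of none for arbitrary downward-closed families. The closest results are for the problem without a shortlist.

| Objective | Shortlist | Upper bound | Lower bound |
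|---|---|---|---|
| Binary values | none | $O(\log n)$ [Rub16] | $\Omega(\frac{\log n}{\log\log n})$ [BIK07] |
| XOS | none | $O(\log n)$ [RS26] | $\Omega(\log n)$ [Zha26] |
| Binary values | none | $O(\frac{\log n}{\log\log n})$, Theorem 3 | matched by [BIK07] |
| XOS, subadditive | as in Theorem 1 | (1), Theorem 2 | (1), Theorem 4 |

Theorem 3 shows that Zhang's lower bound cannot be realized with binary values. Zhang also obtains $O(\log n/\log\log n)$ in the free-order prophet model, where the algorithm knows the distributions and chooses the order.

Several of our tools have precedents.

- Balls-in-bins slots, and the enumeration of sequences of slots, come from [ASS19].
- Accepting items that preserve many feasible continuations is the principle of [Rub16].
- Covering solutions by a few small sets with short descriptions is the container method [KW82, BMS15, ST15]. Describing an item cheaply by hiding it in a random set is in the spirit of [ALWZ21].
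- Lemma 6 is related to the mirror argument of Correa and Cristi [CC23].
- We choose among containers by adapting the winner-picking idea of [AAFL96], and by the exponential mechanism [MT07], whose stability implies generalization [DFH+15].
- The hard instance is a version of the one in [BIK07] with overlapping blocks.

The main new ingredient is a lookahead function computed from a short prefix. If its value is large, that value can be collected online. If it is small, the function itself defines the containers.

### 1.4 Organization

Section 2 describes the algorithm and bounds its shortlist. Section 3 proves Theorem 2 and deduces Theorem 1. Sections 4 and 5 prove Theorems 3 and 4.

## 2 Algorithm description

Dynkin's rule applied to the values $f(\{a\})$ is $ek$-competitive. We may therefore assume in Sections 2 and 3 that $k$ exceeds a sufficiently large absolute constant. Set
$$T=k^8\lceil n/\eta\rceil\lceil\ln n\rceil,\qquad M=4k^4T,\qquad K=k^2\lceil\ln n\rceil,$$
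$$\bar\ell=\ln(M+1),\qquad d=\lceil\log_2k\rceil .$$
Then $M\le n$, $\bar\ell=\Theta(\ell)$ and $\bar\ell\ge d$.

**Definition 1 (slots and windows).** Throw $n$ balls independently and uniformly into $M$ bins. Cut the input into $M$ consecutive *slots* whose sizes are the bin loads. A *window* consists of $T$ consecutive slots. The first $4k$ windows form the *prefix* and are named, in order,
$$P_1,Q_1,\dots,P_k,Q_k,\quad Q'_k,P'_k,\dots,Q'_1,P'_1.$$
The remaining slots form two equal parts, $H_1$ followed by $H_2$. The slots of $H_2$ form two equal parts, $H'$ followed by $H''$.

As shown in [ASS19], the items fall into independent, uniformly random slots. We use the same symbol for a collection of slots and for the set of items in it.

**Definition 2 (lookahead).** Let $V_0=f$. For $j=1,\dots,k$ and $Z\subseteq\mathcal U$, let
$$W_j(Z)=\frac1T\sum_{\text{slots }s\text{ of }P_j}V_{j-1}(Z\cup s),$$
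and let $V_j(Z)$ be the $K$-th largest of the numbers $W_j(Z+a)$, $a\in Q_j$. If $Q_j$ has fewer than $K$ items, let $V_j(Z)=W_j(Z)$.

Informally, $V_j(Z)$ is the value reachable from $Z$ in $j$ moves. A move adds one item that has many equally good substitutes, and then one random slot. By induction, these functions are monotone in $Z$ and lie between $f(Z)$ and $\mathrm{OPT}$. Once $Q_k$ has passed, the algorithm can evaluate them on any set of arrived items.

**Definition 3 (containers).** For $0\le j<k$, let
$$\Gamma_j(Z)=\{a:\ W_{k-j}(Z+a)>V_{k-j}(Z)\},$$
and let $\Gamma_k(Z)=\emptyset$. For a sequence $\tau$ of fewer than $k$ slots of $H_1$, with union $Z(\tau)$, the *container* of $\tau$ is
$$C(\tau)=H_2\cap\Gamma_{|\tau|}(Z(\tau)).$$

Membership in $C(\tau)$ can be tested on arrival. There are at most $e^{x\bar\ell}$ sequences of length at most $x$. Naming slots instead of items is what replaces $\ln n$ by $\ln(n/\eta)$ in our bounds.

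Call a set $X$ *$w$-supported* if $f(Y)\ge w|Y|$ for every $Y\subseteq X$. Let
$$R_1=\left\lceil\sqrt{2k\bar\ell/L}\right\rceil,\qquad R_2=\text{the least power of two that is at least }\frac{128\bar\ell}{\ln(2+\bar\ell/d)}.$$
Let $v$ be the largest singleton value in $H_1$. The *guesses* for $\mathrm{OPT}$ are $v,2v,\dots,2^{d+1}v$. There are none if $H_1$ has no item of positive value.

**Algorithm 1.** Run the following rules in parallel. Omit Rule 3 if $R_1>k$ and Rule 4 if $R_2>k$.

1. **Best item.** Run Dynkin's rule on the singleton values.

2. **Follow the lookahead.** Start with $Z=\emptyset$. For $j=k,\dots,1$:
   - Shortlist the first $a\in Q'_j$ with $W_j(Z+a)\ge V_j(Z)$, if there is one, and add it to $Z$.
   - Shortlist all of a uniformly random slot of $P'_j$, and add it to $Z$.

3. **Adopt containers.** For each guess $G$, let $\theta=G/(16R_1)$ and consider all $\tau$ with $|\tau|<k/R_1$.
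   - Each $\tau$ records the arriving items of $C(\tau)$. Whenever its record has $f$-value at least $\theta$, it scores a *hit* and empties the record.
   - For $h=0,\dots,R_1-1$, adopt the $i$-th sequence to reach $h$ hits with probability $\min\{1,\sqrt\eta/i\}$, independently. Break ties in a fixed order.
   - After adopting $\tau$, shortlist all later items of $C(\tau)$.

4. **Sample a container.** For each guess $G$ and each power of two $q\in[R_2,k/2]$, let $w=G/(8dq)$ and consider all $\tau$ with $|\tau|<2q/R_2$.
   - Let $\sigma(\tau)$ be the largest size of a $w$-supported subset of $C(\tau)\cap H'$.
   - At the end of $H'$, choose $\tau$ with probability proportional to $e^{\beta\sigma(\tau)}$, where $\beta=64\bar\ell/R_2$.
   - Shortlist $C(\tau)\cap H''$.

One place is reserved for Rule 1. Requests from the other rules are refused once they have used $\eta-1$ places, so $|A|\le\eta$ always.

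**Proposition 1.** *The probability that some request is refused is at most $k^{-3}$.*

*Proof.* Fix $\tau$ and put $j=k-|\tau|$. Condition on the slots of $H_1$, $P_1,\dots,P_j$ and $Q_1,\dots,Q_{j-1}$. This fixes $Z(\tau)$ and $W_j$. Every other item lies in $Q_j$ independently, with probability at least $1/(4k^4)$.

Sort these other items by decreasing $W_j(Z(\tau)+a)$. If there are more than $8k^4K$ of them, the first $8k^4K$ include $K$ items of $Q_j$, except with probability $e^{-K/4}$ (Lemma 1 below). In that case they include all of $C(\tau)$. A union bound over at most $(n+1)^k$ sequences shows that every container has at most $8k^4K$ items, except with probability $k^{-4}$.

Rule 2 requests at most $k+kn/M$ items in expectation. Given the input, Rule 3 adopts at most $k^2\sqrt\eta\,(1+k\ln(n+1))$ sequences in expectation, and Rule 4 chooses at most $k^2$. So the expected number of requests, counted only when all containers are small, is
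$$O(\eta/k^{11}+k^9\sqrt\eta\,\ln^2n)\le\eta/k^5.$$
Markov's inequality completes the proof. ∎

## 3 Bounding the competitive ratio (Proof of Theorem 2)

**Proof overview.** Rule 2 collects nearly $V_k(\emptyset)$, so suppose this number is small. Starting from the empty set, repeatedly add an item of $O$ that lies outside the current container, together with its slot. Such a step barely increases the expected lookahead value. It therefore cannot be repeated long enough to gather a valuable part of $O$.

When the process gets stuck, a short sequence of slots describes a container holding a valuable part of $O$ (Propositions 2 and 3). There are few short sequences, so Rules 3 and 4 can find a useful container.

### 3.1 Preliminaries

We use two standard inequalities.

**Lemma 1 (Chernoff, Hoeffding [Hoe63]).** *A sum of independent Bernoulli variables with mean at least $2K$ is at most $K$ with probability at most $e^{-K/4}$. If $t$ values are sampled without replacement from a population in $[0,1]$, their average differs from the population mean by more than $\varepsilon$ with probability at most $2e^{-2t\varepsilon^2}$.*

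The next lemma analyzes the exponential mechanism. We need it for large $\beta$ as well as small.

**Lemma 2.** *Let $\mathcal I_1,\dots,\mathcal I_N$ be downward-closed families on a set $H$, one of which has a member of size at least $t$. Split $H$ into $H'$ and $H''$ by independent fair coins. Let $\sigma_i$ be the largest size of a member of $\mathcal I_i$ inside $H'$, and choose $i$ with probability proportional to $e^{\beta\sigma_i}$. Then the largest member of the chosen family inside $H''$ has expected size at least*
$$\frac{t/2-(\ln N)/\beta}{1+e^\beta}.$$

*Proof.* Before the split, fix a largest member $X_i$ of each family. Given the split, $\ln\sum_ie^{\beta\sigma_i}$ equals $\beta\,\mathbb E\sigma_i$ plus the entropy of the choice. Hence $\mathbb E\sigma_i\ge\max_i\sigma_i-(\ln N)/\beta$. Averaging over the split gives
$$\mathbb E|X_i|\ge t/2-(\ln N)/\beta.$$

Moving one item $a$ from $H'$ to $H''$ lowers each score by zero or one. It therefore multiplies each selection probability by at least $e^{-\beta}$. Thus
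$$\Pr[a\in X_i\cap H'']\ge e^{-\beta}\Pr[a\in X_i\cap H'].$$
Summing over $a$ gives $\mathbb E|X_i\cap H''|\ge\mathbb E|X_i|/(1+e^\beta)$. ∎

### 3.2 Some useful properties of the windows

The prefix contains a $k^{-3}$ fraction of the slots, so it misses $O$ with probability at least $1/2$. *We analyze Rules 2–4 conditioned on this event*, which costs at most a factor of two. The items outside $O$ remain independent and uniform over all slots. The items of $O$ are independent and uniform over the slots of $H_1\cup H_2$.

Write $s^\circ=s\setminus O$, and call the list of all sets $s^\circ$ the *background*. It determines every $V_j$ and $W_j$. Let $\mathcal Z$ consist of all unions of at most $k$ sets $s^\circ$ and at most $k$ single items. Then $|\mathcal Z|\le(n+1)^{2k}$. Put $\varepsilon=k^{-3}$.

**Lemma 3.** *With probability at least $1-\varepsilon$, the background satisfies the following for every $j$.*

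*(a) For every $Z\in\mathcal Z$, the average of $V_{j-1}(Z\cup s^\circ)$ over the slots of any one of $P'_j,H_1,H_2$ is within $2\varepsilon\,\mathrm{OPT}$ of $W_j(Z)$.*

*(b) Let $Z$ be a union of at most $k$ slots from $P'_1,\dots,P'_k$ and at most $k$ items. If $Q_j$ has at least $K$ items, then some $a\in Q'_j$ has $W_j(Z+a)\ge V_j(Z)$.*

*Proof.* For (a), condition on the multiset of all sets $s^\circ$, and on the slots of $P_i,Q_i$ for $i<j$. This fixes $\mathcal Z$ and $V_{j-1}$. The remaining sets occupy the remaining slots in uniformly random order.

Each of $P_j,P'_j,H_1,H_2$ is thus a sample without replacement of at least $T$ of these sets. For fixed $Z$, each of the four averages is within $\varepsilon\,\mathrm{OPT}$ of their common mean, except with probability $2e^{-2T\varepsilon^2}\le2n^{-2k^2}$.

For (b), condition on all slots outside $Q_j\cup Q'_j$. This fixes $W_j$ and the possible sets $Z$. Sort the items of $Q_j\cup Q'_j$ by decreasing $W_j(Z+a)$. The claim can fail only if there are at least $K$ items and the first $K$ all lie in $Q_j$. This has probability $2^{-K}$.

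A union bound over $j$ and $Z$ proves both claims. ∎

Call such a background *typical*.

**Lemma 4.** *The items requested by Rule 2 have expected value at least $\mathbb EV_k(\emptyset)-3\,\mathrm{OPT}/k^2$.*

*Proof.* Fix an input with typical background. Suppose step $j$ starts with $Z$, and let $Z'$ be the set after $Q'_j$. Then $W_j(Z')\ge V_j(Z)$. This follows from Lemma 3(b) if $Q_j$ has at least $K$ items, and from monotonicity otherwise.

The slot $s$ is chosen independently, so Lemma 3(a) gives
$$\mathbb E_sV_{j-1}(Z'\cup s)\ge V_j(Z)-2\varepsilon\,\mathrm{OPT}.$$
Sum over the $k$ steps and use $V_0=f$. Atypical backgrounds cost at most a further $\varepsilon\,\mathrm{OPT}$. ∎

### 3.3 Bounding the value of a container

In this subsection, $R\le k$ is a positive integer such that
$$\max_af(\{a\})\le\frac{\mathrm{OPT}}{100R},\qquad \mathbb EV_k(\emptyset)\le\frac{\mathrm{OPT}}{1000R}.\tag{2}$$
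We first reveal the background. We then reveal the slots of items of $O$ one at a time, by the following process, which is used only in the analysis.

**Definition 4 (probe).** A probe starts with $Z_1=Z_2=\emptyset$ and $j_1=j_2=0$. An item of $O$ is *free* if its slot has not been revealed and it lies outside $\Gamma_{j_1}(Z_1)\cup\Gamma_{j_2}(Z_2)$.

A step chooses a free item $o$ and reveals its slot $s$. If $s$ belongs to $H_b$, the step replaces $Z_b$ by $(Z_b+o)\cup s^\circ$ and increases $j_b$ by one. The choice of item and the decision to stop depend only on what has been revealed.

We may run several probes in succession, each on the items not yet revealed.

**Lemma 5.** *For each $i$, the set revealed by the $i$-th probe has expected $f$-value at most $3\,\mathrm{OPT}/(1000R)$. A probe that is not run is taken to reveal the empty set.*

*Proof.* Fix a typical background and the earlier probes. Consider
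$$Y=V_{k-j_1}(Z_1)+V_{k-j_2}(Z_2).$$
Before any step, $j_1,j_2<k$, because $|O|\le k$. Given that the chosen item $o$ lies in $H_b$, its slot is uniform in $H_b$. By Lemma 3(a) and the fact that $o$ is free,
$$\begin{aligned}\mathbb E_sV_{k-j_b-1}((Z_b+o)\cup s^\circ)&\le W_{k-j_b}(Z_b+o)+2\varepsilon\,\mathrm{OPT}\\&\le V_{k-j_b}(Z_b)+2\varepsilon\,\mathrm{OPT}.\end{aligned}$$
There are at most $k$ steps, so the final $Y$ has expectation at most $2V_k(\emptyset)+2k\varepsilon\,\mathrm{OPT}$. The revealed set has value at most $f(Z_1)+f(Z_2)\le Y$.

Averaging over all backgrounds gives the bound $2\,\mathbb EV_k(\emptyset)+3\,\mathrm{OPT}/k^2$. Now apply (2), using that $R\le k$ and $k$ is large. ∎

The algorithm can use only descriptions made from slots of $H_1$. Symmetry shows that this loses a constant factor.

**Lemma 6.** *Run probes by a rule that treats $H_1$ and $H_2$ alike. Let an event $\mathcal E$ and a set $X$ be determined by what is revealed, and be unchanged when $H_1$ and $H_2$ are exchanged. Suppose that $\Pr[\mathcal E]\ge0.98$ and that, on $\mathcal E$, the set $X\subseteq O$ consists of unrevealed items that are not free at the end of the last probe.*

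*Let $\varphi$ be either $f$ or cardinality. With probability at least $0.24$, the event $\mathcal E$ holds and*
$$\varphi(X\cap C(\tau))\ge\varphi(X)/4$$
*for some $\tau$ whose length is at most the number of steps of the last probe.*

*Proof.* Put $X_b=X\cap\Gamma_{j_b}(Z_b)$. On $\mathcal E$ we have $X=X_1\cup X_2$, so $\varphi(X_b)\ge\varphi(X)/2$ for some $b$. Exchanging $H_1$ and $H_2$ slot by slot preserves the distribution and exchanges $X_1$ with $X_2$. Hence, with probability at least $0.49$, both $\mathcal E$ and $\varphi(X_1)\ge\varphi(X)/2$ hold.

The unrevealed items are still split between $H_1$ and $H_2$ by fair coins. By subadditivity and symmetry, $\varphi(X_1\cap H_2)\ge\varphi(X_1)/2$ with conditional probability at least $1/2$.

Finally, no two items of $O$ share a slot, except with probability at most $k^2/M<0.005$. In that case $Z_1=Z(\tau)$, where $\tau$ lists the $j_1$ slots of $H_1$ revealed by the last probe. ∎

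Below, probes always choose the first eligible item in a fixed ordering of $O$. They therefore treat $H_1$ and $H_2$ alike.

**Proposition 2.** *Assume (2). With probability at least $0.24$, some $\tau$ with $|\tau|<k/R$ satisfies $f(C(\tau))\ge\mathrm{OPT}/8$.*

*Proof.* Let $m=\lceil k/R\rceil$. Run probes of $m$ steps each, until one of them runs out of free items in fewer than $m$ steps. At most $R$ probes are completed, so at most $R+1$ are run.

By Lemma 5 and subadditivity, all revealed items together have expected value at most $0.006\,\mathrm{OPT}$. By Markov's inequality and subadditivity, the set $X$ of unrevealed items of $O$ satisfies $f(X)\ge\mathrm{OPT}/2$ with probability at least $0.98$.

No item of $X$ is free, and the last probe has at most $m-1<k/R$ steps. Apply Lemma 6 with $\varphi=f$. ∎

**Proposition 3.** *Assume (2), let $g$ be XOS, and let $R\ge2$ be a power of two. With probability at least $0.24$, there are a power of two $q\in[R,k/2]$ and a sequence $\tau$ with $|\tau|<2q/R$ such that $C(\tau)$ contains an $\frac{\mathrm{OPT}}{8dq}$-supported set of size at least $q/8$.*

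*Proof.* An additive function attaining $g(O)$ gives the items of $O$ weights $w_1\ge w_2\ge\cdots$ that sum to $\mathrm{OPT}$. Every subset of $O$ has $f$-value at least its weight. Put $w_i=0$ for $i>|O|$.

Summing over powers of two $q\ge R$ and using (2),
$$\sum_q2q\,w_{2q}\ge\sum_{i>2R}w_i\ge0.98\,\mathrm{OPT}.$$
Call $q$ *significant* if $qw_{2q}\ge\mathrm{OPT}/(8d)$. At most $d$ terms are nonzero, so the significant ones satisfy $\sum qw_{2q}\ge\mathrm{OPT}/3$. For significant $q$, let $O_q$ consist of the items of ranks $q+1,\dots,2q$. This set is $\frac{\mathrm{OPT}}{8dq}$-supported.

Run one probe. Visit the significant $q$ in increasing order, and take $q/R$ steps with items of $O_q$. Stop early if $O_q$ has no free item when one is needed.

A probe that does not stop early reveals a set of value at least $\mathrm{OPT}/(3R)$. By Lemma 5 and Markov's inequality, this has probability at most $0.009$.

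If the probe stops early at $q$, it has taken fewer than $2q/R$ steps. The unrevealed part $X$ of $O_q$ has at least $q/2$ items, none of them free. Apply Lemma 6 with cardinality. ∎

### 3.4 Bounding $\mathbb E[f(A)]/\mathrm{OPT}$

**Proof of Theorem 2.** Rule 1 gives the bound $O(k)$. Let $R=R_1$ for part 1 and $R=R_2$ for part 2. We show that $\mathbb Ef(A)=\Omega(\mathrm{OPT}/R)$.

If $R>k$, or if the first inequality of (2) fails, Rule 1 suffices. Otherwise refusals may be ignored, since by Proposition 1 they cost at most $\mathrm{OPT}/k^3$. If the second inequality of (2) fails, Lemma 4 suffices. So assume (2).

The items of $O$ with singleton value below $\mathrm{OPT}/(2k)$ have total value at most $\mathrm{OPT}/2$. By (2), the set $O$ has at least $50$ other items. With probability at least $0.99$, one of these lies in $H_1$. Then some guess satisfies $\mathrm{OPT}/2<G\le\mathrm{OPT}$. So with probability at least $0.23$, we have such a guess and the conclusion of the relevant proposition.

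*Part 1.* Fix an input for which both hold. Every singleton value is below $\theta$, so every record that scores a hit has value below $2\theta$. A container with fewer than $R$ hits therefore has value below $2\theta R\le\mathrm{OPT}/8$. Hence the container of Proposition 2 scores at least $R$ hits.

Let $N_h$ be the number of sequences that ever reach $h$ hits. Then
$$N_R\ge1,\qquad N_0\le e^{k\bar\ell/R}\le(\sqrt\eta)^R.$$
So $N_{h+1}\ge N_h/\sqrt\eta$ for some $h<R$. Each of these $N_{h+1}$ sequences is adopted on reaching $h$ hits, independently, with probability at least $\min\{1,\sqrt\eta/N_h\}$.

At least one of them is adopted with probability at least $1-1/e$. Its next record is then shortlisted in full, and has value at least $\theta\ge\mathrm{OPT}/(32R)$.

*Part 2.* Condition on all slots before $H_2$. This determines the guesses and the containers, and leaves the split into $H'$ and $H''$ uniformly random. Take $G$ as above and $q$ from Proposition 3.

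Apply Lemma 2 to the families of $w$-supported subsets of the containers. Here $t=q/8$ and $(\ln N)/\beta\le q/32$. Rule 4 therefore collects expected value at least
$$w\cdot\frac{q}{64e^\beta}\ge\frac{\mathrm{OPT}}{1024\,d\,e^\beta}.$$
Put $x=\bar\ell/d\ge1$. The choice of $R_2$ gives
$$de^\beta\le d\sqrt{2+x}=O\big(dx/\ln(2+x)\big)=O(R_2).\qquad∎$$

**Proof of Theorem 1.** The lower bound is Theorem 4. For the upper bound, note that $\ln k\le\sqrt\Lambda$.

If $\ln\ln n\le2\Lambda$, then $\ell=\Theta(\Lambda)$ and $\ell/\ln k\ge\sqrt\Lambda$. The two parts of Theorem 2 give the three terms of (1).

If $\ln\ln n>2\Lambda$, then $k\le\sqrt{\ln n}$, $\ell=O(\ln\ln n)$ and $L=\Omega(\ln n)$. Part 1 of Theorem 2 gives a constant ratio.

When $k\le\Lambda L/\ln^2\Lambda$, the second term of (1) is at most the third. Part 1 then suffices by itself, which proves the claim for subadditive objectives. ∎

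## 4 Binary values without a shortlist (Proof of Theorem 3)

Regard every set containing an item of value zero as infeasible. The goal is then a large feasible set, and we write $\kappa=|O|$ for the optimum. By drawing and sorting $n$ uniform numbers, the algorithm may give the items independent uniform arrival times in $[0,1]$.

Two changes to Algorithm 1 are needed. The lookahead must preserve feasibility, and we must select a feasible set online inside the chosen container. One subroutine does both.

### 4.1 A lookahead that preserves feasibility

The subroutine $\mathrm{Look}(m,K)$ cuts a time interval into $2m$ equal windows $Q_1,\dots,Q_m,Q'_m,\dots,Q'_1$. For infeasible $Z$, put $r_j(Z)=-\infty$. For feasible $Z$, put $r_0(Z)=0$ and
$$\Delta_j(Z)=\{a:r_{j-1}(Z+a)=r_{j-1}(Z)\},$$
$$r_j(Z)=r_{j-1}(Z)+\mathbf 1\big[|\Delta_j(Z)\cap Q_j|\ge K\big].$$
Starting from $Z=\emptyset$, for $j=m,\dots,1$ the subroutine accepts the first item of $Q'_j\cap\Delta_j(Z)$, if there is one, and adds it to $Z$. The accepted set stays feasible.

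Each $r_j$ is nonincreasing under inclusion. To see this by induction, take feasible sets $Z\subseteq Z'$. If $r_{j-1}(Z')<r_{j-1}(Z)$, the claim is immediate. If the two are equal, then $\Delta_j(Z')\subseteq\Delta_j(Z)$, and the claim follows.

**Lemma 7.** *Suppose the interval contains at most $n_0$ items, with independent uniform arrival times.*

*(a) The expected number of accepted items is at least $\mathbb Er_m(\emptyset)-\frac mK\log_2(2+2n_0/m)$.*

*(b) If these items include a feasible set of size at least $4mK$, then $\mathbb Er_m(\emptyset)\ge m/2$.*

*Proof.* (a) Say that step $j$ *fails* for $Z$ if $\Delta_j(Z)$ has at least $K$ items in $Q_j$ and none in $Q'_j$. The quantity $|Z|+r_j(Z)$ drops by one at a failed step and does not drop otherwise. It remains to bound the number of failures.

Condition on the sets $U_j=Q_j\cup Q'_j$. A run is described by choosing at most one item from each $U_j$. There are at most $\prod_j(1+|U_j|)\le(1+n_0/m)^m$ descriptions.

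Fix one description, which fixes the set $Z$ at each step, and let $F$ count its failed steps. Reveal the splits of $U_1,U_2,\dots$ in this order. The set $\Delta_j(Z)$ is known before $U_j$ is split, so step $j$ fails with conditional probability at most $2^{-K}$. Hence $\mathbb E2^{KF}\le2^m$.

Summing over descriptions and applying Jensen's inequality gives
$$\mathbb E\max F\le\frac mK\log_2(2+2n_0/m).$$

(b) Let $X$ be the feasible set. Let $t_j$ count the windows among $Q_1,\dots,Q_j$ that contain at least $K$ items of $X$. We claim that $r_j(Z)\ge t_j$ for all $Z\subseteq X$.

In the induction, the only nontrivial case is $t_j=t_{j-1}+1$ and $r_{j-1}(Z)=t_{j-1}$. There, monotonicity and the induction hypothesis give $X\subseteq\Delta_j(Z)$, so $r_j(Z)=t_j$.

Each $|X\cap Q_j|$ is binomial with mean at least $2K$, so it is at least $K$ with probability at least $1/2$. Thus $\mathbb Et_m\ge m/2$. ∎

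### 4.2 The algorithm and its analysis

Let $\hat\kappa$ be the largest size of a feasible set in the first quarter of the time. Set
$$m=\left\lfloor\frac{\hat\kappa\ln\ln n}{1000\ln n}\right\rfloor,\qquad K=\lceil100\ln n\rceil,\qquad b=16mK.$$
Define $r_j$ and $\Delta_j$ by placing the windows of $\mathrm{Look}(m,K)$ in the second quarter. Let $H_1$ and $H_2$ be the last two quarters, and let $H',H''$ be the two halves of $H_2$.

A *candidate* is a pair $(j,Z)$ such that $Z\subseteq H_1$ is feasible, $|Z|\le m$, and $|\Delta_j(Z)\cap H_1|\le b$. Its container is $\Delta_j(Z)\cap H_2$.

**Algorithm 2.** Choose one of three options uniformly at random. An option accepts nothing if its parameters are zero or it has no candidate to choose.

1. Accept the first item that is feasible by itself.
2. Run $\mathrm{Look}(m,K)$ in the second quarter.
3. At the end of $H'$, choose a candidate as in Lemma 2, using the feasible subsets of the containers and $\beta=\frac1{10}\ln\ln n$. In $H''$, run $\mathrm{Look}(m',K')$ on the items of its container, where
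$$m'=\lceil\hat\kappa/\ln^{0.2}n\rceil,\qquad K'=\lceil4\log_2(2+8b/m')\rceil.$$

**Proof of Theorem 3.** Option 1 suffices unless $n$ is large and $\kappa\ge10^5\ln n/\ln\ln n$, so assume both. With probability $1-o(1)$, we have $\kappa/8\le\hat\kappa\le\kappa$ and at least $2\kappa/3$ items of $O$ arrive after the first quarter. Condition on such a first quarter. Then $m=\Theta(\kappa\ln\ln n/\ln n)$.

If $\Pr[r_m(\emptyset)\ge m/2]\ge1/2$, Lemma 7(a) shows that Option 2 accepts at least $m/5$ items in expectation,  and we are done. Assume from now on that $r_m(\emptyset)<m/2$ with probability at least $1/2$.

*Few levels are deceptive.* Call level $j$ *deceptive* for a feasible set $Z$ if $\Delta_j(Z)$ has fewer than $K$ items in $Q_j$, but more than $b$ items arriving in or after $Q_j$. Condition on all arrivals before $Q_j$. The set $\Delta_j(Z)$ is then fixed, and each remaining item lands in $Q_j$ with probability at least $1/(8m)$. By Lemma 1, the level is deceptive with probability at most $e^{-K/4}$.

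Consider chains $\emptyset=Z_m\subseteq\dots\subseteq Z_1$ of feasible sets that add at most one item at a time. There are at most $(n+1)^m$ chains. For a fixed chain, let $F$ count the levels $j$ that are deceptive for $Z_j$. As in Lemma 7(a), $\mathbb Ee^{KF/4}\le2^m$, and so
$$\mathbb E\max F\le\frac{4m\ln(2n+2)}K\le\frac m{20}.$$
With probability at least $0.9$, every chain therefore has $F<m/2$. With probability at least $0.4$, this holds together with $r_m(\emptyset)<m/2$.

*Some candidate is good.* Suppose both hold, and fix all arrivals in the first half. Let $O'$ be the set of items of $O$ that are still to come. With probability $1-o(1)$, we have $|O'|\ge\kappa/3$.

Start with $Z=\emptyset$, and do the following for $j=m,\dots,1$.

- If $|\Delta_j(Z)\cap Q_j|\ge K$, or if level $j$ is deceptive for $Z$, go to the next level.
- Otherwise, examine the unexamined items of $O'\setminus\Delta_j(Z)$ one at a time, revealing whether each lies in $H_1$. Add the first one that does to $Z$, and go to the next level. If none does, halt.

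Passing a level that is not deceptive lowers $r_j(Z)$ by at least one. In the second case this follows from monotonicity, because the added item is outside $\Delta_j(Z)$. Since $Z\subseteq O$, the value $r_j(Z)$ stays nonnegative. Fewer than $m/2$ levels are deceptive and $r_m(\emptyset)<m/2$, so the process halts.

When it halts, the pair $(j,Z)$ is a candidate, and $\Delta_j(Z)$ contains every unexamined item of $O'$. The expected number of examined items is at most $2m=o(\kappa)$. So with probability $1-o(1)$, at least $\kappa/4$ items remain unexamined. At least half of these lie in $H_2$ with conditional probability at least $1/2$.

Altogether, with probability at least $0.2-o(1)$, some candidate's container holds a feasible set of size at least $\kappa/8$.

*All candidates have small containers.* There are at most $n^{3m}$ pairs $(j,Z)$ with $Z\subseteq\mathcal U$ and $|Z|\le m$. Given the first half, the sets $\Delta_j(Z)$ are fixed. A set with more than $4b$ items still to come has at most $b$ of them in $H_1$ with probability at most $e^{-b/4}\le n^{-400m}$. So with probability $1-o(1)$, every candidate's container has at most $4b$ items.

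*Selecting inside a container.* Condition on the first three quarters, and suppose that some candidate is good and all containers are small. In Lemma 2 we have $t=\kappa/8$ and $(\ln N)/\beta\le0.03\kappa$. The largest feasible set in the chosen container within $H''$ therefore has expected size at least $\kappa/(64\ln^{0.1}n)$.

This size never exceeds $\kappa$. Hence it is at least $\kappa/(128\ln^{0.1}n)$ with probability at least $1/(128\ln^{0.1}n)$.

Since $b=O(\kappa\ln\ln n)$, we have $K'=O(\ln\ln n)$. Thus $4m'K'\le\kappa/(128\ln^{0.1}n)$ for large $n$. The arrival times within $H''$ are still independent and uniform. On the event above, Lemma 7 with $n_0=4b$ shows that Option 3 accepts at least $m'/2-m'/4$ items in expectation.

Its overall expected gain is $\Omega(\kappa/\ln^{0.3}n)$, which is $\Omega(\kappa\ln\ln n/\ln n)$. ∎

## 5 Impossibility Result (Proof of Theorem 4)

Set
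$$\lambda=\max\{\sqrt{\Lambda L/k},\ 8\ln\Lambda\}\ge8,\qquad \mu=ke^{-\lambda},\qquad N=\lceil e^{(\lambda+1)k}\rceil .$$
Draw blocks $B_1,\dots,B_N$ by placing each item in each block independently with probability $\mu/n$. Every item has value one. A set is feasible if it has at most $k$ items and lies in some block. Equivalently, we maximize the XOS function $\max_i|X\cap B_i|$ over sets with $|X|\le k$.

A block has at least $k$ items with probability at least
$$\binom nk(\mu/n)^k(1-\mu/n)^n\ge(\mu/k)^ke^{-2\mu}\ge e^{-(\lambda+1)k}.$$
Hence $\mathbb E\,\mathrm{OPT}\ge(1-1/e)k$.

We help the algorithm by revealing, on each arrival, all blocks that contain the item. These memberships are independent of the past. Fix the algorithm's coins, and put
$$h=\lceil(\ln N)/\Lambda\rceil,\qquad J=3\eta^2e^{2\mu}.$$
We show that few blocks collect $h$ shortlisted items, and that none of those receives many items afterwards.

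**Lemma 8.** *With probability at least $1-1/n$, at most $J$ blocks contain $h$ or more shortlisted items.*

*Proof.* Let $y=n/\eta$. For the current shortlist $A$, put
$$x_i=\min\{h,|B_i\cap A|\},\qquad \Phi=\sum_iy^{x_i-h}.$$
Initially $\Phi=Ny^{-h}\le1$. At all times, $\Phi$ is at least the number of blocks with $x_i=h$.

Shortlisting the next item $a$ would increase $\Phi$ by at most
$$Y=\sum_{i:\ x_i<h}y^{x_i+1-h}\,\mathbf 1[a\in B_i].$$
Given the past, $Y$ is a sum of independent variables in $[0,1]$, with mean at most $y\mu\Phi/n=\mu\Phi/\eta$. Thus $\mathbb Ee^Y\le e^{2\mu\Phi/\eta}$, and
$$\Pr[Y>2\mu\Phi/\eta+2\ln n]\le n^{-2}.$$

With probability at least $1-1/n$, this exception occurs at no arrival. The algorithm selects at most $\eta$ items, so in the end
$$\Phi\le(1+2\mu/\eta)^\eta\,(1+2\eta\ln n)\le J.$$
The last step uses $\eta\ge\ln n$. ∎

Order the blocks by the time at which they collect their $h$-th shortlisted item, breaking ties by index. Consider the $i$-th such block, and condition on the history up to that time. The number of its items still to arrive is dominated by $\mathrm{Bin}(n,\mu/n)$.

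Let $t=\lceil ke^{-\lambda/2}+16L/\lambda\rceil$. The probability that at least $t$ items are still to arrive is at most
$$(e\mu/t)^t\le e^{-3\lambda t/8}\le e^{-2\mu}\eta^{-4}.$$
Here we used $\lambda t/8\ge t\ge2\mu$ and $\lambda t/4\ge4L$.

Take a union bound over the first $\lfloor J\rfloor$ such blocks and apply Lemma 8. Except with probability $1/n+3/\eta^2$, every block contains at most $h+t$ shortlisted items. Since $f\le k\le\eta\le n$,
$$\mathbb Ef(A)\le h+t+4=O\left(1+\frac{\lambda k}\Lambda+\frac L\lambda+ke^{-\lambda/2}\right).$$
By the choice of $\lambda$, this is
$$O\left(1+\sqrt{\frac{kL}\Lambda}+\frac{k\ln\Lambda}\Lambda\right).$$
The bound also holds after averaging over the algorithm's coins. Comparing it with $\mathbb E\,\mathrm{OPT}=\Omega(k)$, we see that some instance forces the ratio stated in Theorem 4. ∎
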